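# A FINITE-DIMENSIONAL PROOF OF KING'S THEOREM ON ASYMPTOTIC DISTRIBUTIONS IN GENERALIZED *M*-ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** King (1988) found the limit distribution, in general non-normal, of solutions to a sample-average generalized equation whose integrand is Lipschitz with strongly monotone mean, and whose set-valued part is maximal monotone. His theorem concerns solutions in a bounded neighborhood of the true one. It assumes second moments, and that a limiting equation almost surely has at most one solution. We give a short proof that takes place entirely in $\mathbb R^n$. One estimate, obtained from Hoeffding's inequality on a grid, removes the need for both the Banach space central limit theorem and the delta method for random sets. The proof also shows that the Lipschitz constant need only be integrable, provided the integrand is square integrable at the true solution.

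**Keywords:** generalized equations, sample average approximation, asymptotic distribution, contingent derivative, strong monotonicity.

## 1. Introduction

Constrained statistical estimates, and solutions to sampled stochastic programs, are commonly characterized by a *generalized equation*

$$0\in E^\nu g(x)+N(x),\qquad\text{where } E^\nu g(x)=\frac1\nu\sum_{i=1}^\nu g(x,\xi_i). \tag{1.1}$$

Here the $\xi_i$ are i.i.d. and $N:\mathbb R^n\rightrightarrows\mathbb R^n$ is set-valued, for instance the normal cone mapping of a convex constraint set. Let $x^*$ solve the same equation with the expectation $Eg$ in place of $E^\nu g$.

King [**8**; Theorem 4.1] treats the case where $Eg$ is strongly monotone, $N$ is maximal monotone, and $g(\cdot,\xi)$ is Lipschitz on a bounded neighborhood $D$ of $x^*$, with square integrable values and Lipschitz constant. He shows that, for solutions $\mathbf x^\nu$ of (1.1) in $D$, the error $\sqrt\nu(\mathbf x^\nu-x^*)$ converges in distribution to the solution $u$ of

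$$0\in \mathbf c+(Eg)^+_{x^*}(u)+N^+_{x^*,-Eg(x^*)}(u), \tag{1.2}$$

provided that solution is almost surely unique. The vector $\mathbf c$ is normal, and $+$ denotes the contingent derivative. Neither $g(\cdot,\xi)$ nor $Eg$ need be differentiable, and $g(\cdot,\xi)$ need not be monotone.

The proof in [**8**] regards the solution as a set-valued function of $E^\nu g\in\mathcal C(D:\mathbb R^n)$, and imports two substantial results. One is the central limit theorem for Lipschitz random functions (cf. Jain and Marcus [**7**]), which rests on chaining. The other is a delta method for measurable selections, which rests on convergence in distribution of random closed sets.

In this paper we prove the theorem without either. The sampling error $d^\nu=E^\nu g-Eg$ enters (1.2) only through its value at $x^*$, so a limit law for the whole function is more than one needs. It is enough to know that for each $\varepsilon>0$, almost surely for all large $\nu$,

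$$|d^\nu(x)-d^\nu(x^*)|\le\varepsilon|x-x^*|+1/\nu\qquad\forall x\in D. \tag{1.3}$$

Because $\varepsilon$ is fixed, a union bound over a single grid proves (1.3). Strong monotonicity then gives $\sqrt\nu\,d^\nu(\mathbf x^\nu)\to\mathbf c$ in distribution, with no separate proof of consistency or of a rate. The definition of the contingent derivative does the rest.

Earlier work takes three routes.

The first is the functional delta method of [**8**], developed further by King and Rockafellar [**9**].

The second bounds the increments of $d^\nu$, and it is the one followed here. The idea of bounding them relative to the distance from $x^*$, and absorbing the resulting term, is due to Huber [**6**]. He treats $N=0$, and his Lemma 3 uses a subdivision at many scales. The textbook version [**13**; Theorem 5.21] uses a Donsker theorem. Shapiro [**11**] reduces stochastic programs to problems perturbed by a single random vector. Chen, Fu, Tu and Zhang [**2**; Theorem 3] prove a related increment bound by covering and Bernstein's inequality, for subgradients of convex residual costs under density and tail conditions.

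The third route gains simplicity from assumptions that King does not make. Davis, Drusvyatskiy and Jiang [**3**; Theorem 3.1] assume a differentiable integrand and a smooth solution mapping, and Brunel [**1**] assumes a convex loss.

The devices used below (truncation, grids, fixed points, the portmanteau theorem) are all standard. Our contribution is to observe that the crude estimate (1.3) holds with no further structure and suffices for King's theorem in its full generality.

Section 2 proves (1.3), and Section 3 contains two deterministic propositions. The theorem is in Section 4, followed by an example and remarks. The Appendix lists the textbook results that we use without proof.

## 2. Increments of the Sampling Error

Throughout, the $\xi_i$ are independent random variables on a complete probability space, with common law $P$ on $(\Xi,\mathcal A)$. For any function of $\xi$, the symbol $E$ denotes its integral against $P$, and $E^\nu$ its average over $\xi_1,\dots,\xi_\nu$.

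**Proposition 2.1.** *Let $D\subset\mathbb R^n$ be bounded and let $x^*\in D$. Let $h:D\times\Xi\to\mathbb R^n$ be measurable in $\xi$, with $h(x^*,\xi)=0$. Suppose that $h(\cdot,\xi)$ is Lipschitz on $D$ with constant $a(\xi)$, where $a\geq0$ is integrable. Then for each $\varepsilon>0$, almost surely for all large $\nu$,*

$$|E^\nu h(x)-Eh(x)|\le\varepsilon|x-x^*|+1/\nu\qquad\forall x\in D.$$

**Proof.** Translate so that $x^*=0$, and put $\eta=\varepsilon/3$. Choose $K>0$ so that $b=a\,1_{\{a>K\}}$ has $Eb<\eta$. Write

$$h_1=h\,1_{\{a\le K\}},\qquad h_2=h\,1_{\{a>K\}},\qquad d_j^\nu=E^\nu h_j-Eh_j .$$

Since $|h_2(x,\xi)|\le b(\xi)|x|$, the strong law for $b$ shows that almost surely, for all large $\nu$,

$$|d_2^\nu(x)|\le(E^\nu b+Eb)|x|\le2\eta|x|\qquad\forall x\in D. \tag{2.1}$$

Cover $D$ by $O(\nu^{2n})$ cubes of diameter $\nu^{-2}$. Form $Q_\nu$ by picking one point of $D$ from each cube that meets $D$. We have $|h_1(y,\xi)|\le K|y|$, so Hoeffding's inequality, applied to each coordinate, gives

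$$\Pr\{|d_1^\nu(y)|>\eta|y|\ \text{ for some }y\in Q_\nu\}\le O(\nu^{2n})\exp\Big(-\frac{\nu\eta^2}{2nK^2}\Big).$$

These probabilities are summable. Hence almost surely, for all large $\nu$, we have $|d_1^\nu(y)|\le\eta|y|$ on $Q_\nu$. The function $d_1^\nu$ is $2K$-Lipschitz on $D$, and every $x\in D$ is within $\nu^{-2}$ of $Q_\nu$. For such $\nu$, therefore,

$$|d_1^\nu(x)|\le\eta|x|+(\eta+2K)\nu^{-2}\qquad\forall x\in D. \tag{2.2}$$

Add (2.1) and (2.2), and take $\nu\ge\eta+2K$. □

**Remark 2.2.** One cannot instead argue that the Lipschitz constant of $E^\nu h-Eh$ tends to zero. Tian and Royset [**12**; Proposition 3.2] show that this may fail under the present hypotheses. The term $1/\nu$ allows us to disregard very small scales, and it still tends to zero after multiplication by $\sqrt\nu$.

## 3. Solutions and the Contingent Derivative

A mapping $N:\mathbb R^n\rightrightarrows\mathbb R^n$ is *monotone* if $(y-y')\cdot(x-x')\ge0$ whenever $y\in N(x)$ and $y'\in N(x')$. It is *maximal monotone* if no monotone mapping has a strictly larger graph. Its domain is $\operatorname{dom}N=\{x\mid N(x)\neq\emptyset\}$. A function $z$ is *strongly monotone* on a set $X$, with constant $\delta>0$, if

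$$(z(x)-z(x'))\cdot(x-x')\ge\delta|x-x'|^2\qquad\forall x,x'\in X.$$

Our first proposition is needed only to show that solutions exist. It is a version of the classical fixed point argument for variational inequalities; cf. Hartman and Stampacchia [**4**].

**Proposition 3.1.** *Let $N$ be maximal monotone, $y_0\in N(x_0)$ and $r>0$. Let $z$ be a continuous $\mathbb R^n$-valued function on the ball $|x-x_0|\le2r$ such that*

$$(z(x)+y_0)\cdot(x-x_0)>0\quad\text{whenever }x\in\operatorname{dom}N\text{ and } r\le|x-x_0|\le2r.$$

*Then $0\in z(x)+N(x)$ for some $x$ with $|x-x_0|<r$.*

**Proof.** Replacing $z$ by $z(x_0+\cdot)+y_0$ and $N$ by $N(x_0+\cdot)-y_0$, we may suppose $x_0=y_0=0$. Take a continuous $\chi:\mathbb R^n\to[0,1]$ equal to $1$ for $|x|\le r$ and to $0$ for $|x|\ge2r$. Then $\tilde z(x)=\chi(x)z(x)+(1-\chi(x))x$ defines a continuous function on $\mathbb R^n$, and $\tilde z(x)\cdot x>0$ for all $x\in\operatorname{dom}N$ with $|x|\ge r$.

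By Minty's theorem the map $x\mapsto(I+N)^{-1}(x-\tilde z(x))$ is well defined and continuous. Its range is bounded, since $x-\tilde z(x)=0$ for $|x|\ge 2r$. By Brouwer's theorem it has a fixed point $x$, which means $-\tilde z(x)\in N(x)$. As $0\in N(0)$, monotonicity gives $\tilde z(x)\cdot x\le0$. Thus $|x|<r$, and $\tilde z(x)=z(x)$. □

The *contingent derivative* $G^+_{x,y}$ of a mapping $G$ at $y\in G(x)$ is defined as follows: $q\in G^+_{x,y}(u)$ if there are $t_k\downarrow0$ and $(u_k,q_k)\to(u,q)$ with

$$y+t_kq_k\in G(x+t_ku_k). \tag{3.1}$$

Its graph is closed, by a diagonal argument. When $G$ is a function we omit $y$.

For the rest of this section, let $N$ be monotone. Let $z^*:\mathbb R^n\to\mathbb R^n$ be strongly monotone on $\operatorname{dom}N$ with constant $\delta$, and Lipschitz on a neighborhood $D$ of a point $x^*$ satisfying $0\in z^*(x^*)+N(x^*)$. For $v\in\mathbb R^n$ and $t>0$ define

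$$F_t(v)=\{u\mid x^*+tu\in D,\ \ 0\in tv+z^*(x^*+tu)+N(x^*+tu)\}, \tag{3.2}$$

$$F(v)=\{u\mid 0\in v+(z^*)^+_{x^*}(u)+N^+_{x^*,-z^*(x^*)}(u)\}. \tag{3.3}$$

We write $F^{-1}(A)=\{v\mid F(v)\cap A\ne\emptyset\}$, and likewise for $F_t$.

**Proposition 3.2.** *Under these assumptions:*

(a) *if $u\in F_t(v)$, then $\delta|u|\le|v|$;*

(b) *if $t_k\to0$, $v_k\to v$ and $u_k\in F_{t_k}(v_k)$, then $\{u_k\}$ has a cluster point in $F(v)$;*

(c) *if $A$ is closed, then $F^{-1}(A)$ is a Borel set.*

**Proof.** (a) Put $x=x^*+tu$. We have $-tv-z^*(x)\in N(x)$ and $-z^*(x^*)\in N(x^*)$. The two monotonicity assumptions give

$$\delta t^2|u|^2\le(z^*(x)-z^*(x^*))\cdot tu\le-t^2\,v\cdot u\le t^2|v||u|.$$

(b) By (a) the $u_k$ are bounded. By the Lipschitz condition so are the vectors $p_k=[z^*(x^*+t_ku_k)-z^*(x^*)]/t_k$. Along a subsequence, $t_k\downarrow0$ and $(u_k,p_k)\to(u,p)$, so $p\in(z^*)^+_{x^*}(u)$. The inclusion in (3.2) reads

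$$-z^*(x^*)+t_k(-v_k-p_k)\in N(x^*+t_ku_k).$$

Hence $-v-p\in N^+_{x^*,-z^*(x^*)}(u)$, and $u\in F(v)$.

(c) The triples $(u,p,q)$ with $u\in A$, $p\in(z^*)^+_{x^*}(u)$ and $q\in N^+_{x^*,-z^*(x^*)}(u)$ form a closed set. Its image under $(u,p,q)\mapsto-p-q$ is $F^{-1}(A)$, which is therefore a countable union of compact sets. □

The argument for (b) is that of King [**8**; Proposition 3.2], specialized to constant perturbations.

## 4. Asymptotics

Let $x^*$ satisfy $0\in Eg(x^*)+N(x^*)$, and let $D$ be a bounded neighborhood of $x^*$.

**Probabilistic Assumptions**

P.1 $\;g(x,\cdot)$ is measurable for each $x\in D$.

P.2′ There is an integrable $a\geq0$ such that $|g(x,\xi)-g(x',\xi)|\le a(\xi)|x-x'|$ for all $x,x'\in D$.

P.3′ $\;\int_\Xi|g(x^*,\xi)|^2P(d\xi)<\infty$.

King's P.2 and P.3 require $a$, and $g(x,\cdot)$ for some $x\in D$, to be square integrable. They imply P.2′ and P.3′, since $|g(x^*,\xi)|\le|g(x,\xi)|+a(\xi)|x-x^*|$.

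**Analytical Assumptions**

A.1 $\;Eg:\mathbb R^n\to\mathbb R^n$ is strongly monotone on $\operatorname{dom}N$, with constant $\delta>0$.

A.2 $\;N$ is maximal monotone.

These two are the same as in [**8**]. By P.2′ the function $Eg$ is Lipschitz on $D$, so Proposition 3.2 applies with $z^*=Eg$. Define $F_t$ and $F$ accordingly. Let $\mathbf c$ be a centered normal vector with the covariance matrix of $g(x^*,\xi_1)$, which may be singular. Then $F(\mathbf c)$ is the solution set of (1.2).

A *measurable selection* will mean a $D$-valued random vector $\mathbf x^\nu$ that solves (1.1) whenever (1.1) has a solution in $D$. By part (a) of the theorem, the value assigned when there is no such solution has no effect on the limit.

**Theorem 4.1** (King's theorem, with weaker moment conditions). *Assume P.1, P.2′, P.3′ and A.1–2.*

(a) *Almost surely, (1.1) has a solution in $D$ for all large $\nu$.*

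(b) *Suppose that $F(\mathbf c)$ almost surely has at most one point. Then it almost surely has exactly one point $\mathbf u$, this point is a random vector, and for every sequence of measurable selections*

$$\sqrt\nu(\mathbf x^\nu-x^*)\xrightarrow[\mathcal D]{}\mathbf u. \tag{4.1}$$

**Proof.** Put $d^\nu=E^\nu g-Eg$. Apply Proposition 2.1 to $h(x,\xi)=g(x,\xi)-g(x^*,\xi)$ with $\varepsilon=1,\frac12,\frac13,\dots$. Outside one null set, for every $\varepsilon>0$ the estimate (1.3) then holds for all large $\nu$.

(a) The set $D$ is bounded, and $d^\nu(x^*)\to0$ a.s. by the strong law. So (1.3) gives $\sup_D|d^\nu|\to0$ a.s. Choose $r>0$ so that $D$ contains the ball $|x-x^*|\le2r$. Once $\sup_D|d^\nu|<\delta r$, every $x\in\operatorname{dom}N$ with $r\le|x-x^*|\le2r$ satisfies

$$(E^\nu g(x)-Eg(x^*))\cdot(x-x^*)\ge\big(\delta|x-x^*|-|d^\nu(x)|\big)\,|x-x^*|>0.$$

Now apply Proposition 3.1 with $z=E^\nu g$, $x_0=x^*$ and $y_0=-Eg(x^*)$.

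(b) Define

$$\mathbf u^\nu=\sqrt\nu(\mathbf x^\nu-x^*),\qquad\mathbf v^\nu=\sqrt\nu\,d^\nu(\mathbf x^\nu),\qquad\mathbf c^\nu=\sqrt\nu\,d^\nu(x^*).$$

The vector $\mathbf v^\nu$ is measurable because $d^\nu(x)$ is continuous in $x\in D$ and measurable for each fixed $x$. By (a), almost surely for all large $\nu$ the point $\mathbf x^\nu$ solves (1.1), that is,

$$\mathbf u^\nu\in F_{1/\sqrt\nu}(\mathbf v^\nu). \tag{4.2}$$

We first show that $\mathbf v^\nu\to\mathbf c$ in distribution. Fix $0<\varepsilon\le\delta/2$. By (1.3), (4.2) and Proposition 3.2(a), almost surely for all large $\nu$,

$$|\mathbf v^\nu-\mathbf c^\nu|\le\varepsilon|\mathbf u^\nu|+\frac1{\sqrt\nu}\le\frac\varepsilon\delta\big(|\mathbf v^\nu-\mathbf c^\nu|+|\mathbf c^\nu|\big)+\frac1{\sqrt\nu}.$$

Hence, with probability tending to one,

$$|\mathbf v^\nu-\mathbf c^\nu|\le\frac{2\varepsilon}\delta|\mathbf c^\nu|+\frac2{\sqrt\nu}.$$

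By the central limit theorem in $\mathbb R^n$, the sequence $\mathbf c^\nu$ converges in distribution to $\mathbf c$, and in particular it is bounded in probability. Since $\varepsilon$ is arbitrarily small, $\mathbf v^\nu-\mathbf c^\nu\to0$ in probability. Thus $\mathbf v^\nu\to\mathbf c$ in distribution.

Next let $A\subset\mathbb R^n$ be closed, and set

$$C_m=\operatorname{cl}\bigcup_{0<t\le1/m}F_t^{-1}(A),\qquad m=1,2,\dots$$

These closed sets decrease. If $v$ lies in all of them, there are $t_k\to0$, $v_k\to v$ and $u_k\in F_{t_k}(v_k)\cap A$, so $v\in F^{-1}(A)$ by Proposition 3.2(b).

Fix $m$. By (4.2), the event $\{\mathbf u^\nu\in A,\ \mathbf v^\nu\notin C_m\}$ almost surely occurs for only finitely many $\nu$, so its probability tends to zero. The portmanteau theorem then gives

$$\limsup_\nu\Pr\{\mathbf u^\nu\in A\}\le\limsup_\nu\Pr\{\mathbf v^\nu\in C_m\}\le\Pr\{\mathbf c\in C_m\}.$$

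Letting $m\to\infty$, and recalling that $F^{-1}(A)$ is Borel, we obtain

$$\limsup_\nu\Pr\{\mathbf u^\nu\in A\}\le\Pr\{F(\mathbf c)\cap A\ne\emptyset\}. \tag{4.3}$$

Taking $A=\mathbb R^n$ shows that $F(\mathbf c)$ is a.s. nonempty, hence a.s. a singleton $\{\mathbf u\}$. For every closed $A$, the event on the right of (4.3) therefore agrees with $\{\mathbf u\in A\}$ up to a null set. So $\mathbf u$ is measurable, and (4.3) is the portmanteau criterion for (4.1). □

King's Corollary 4.2 also has a direct proof. The function $Eg$ is *directionally differentiable in the Hadamard sense* at $x^*$ if, for each $u$, the quotient $[Eg(x^*+tu')-Eg(x^*)]/t$ has a limit $(Eg)'(x^*;u)$ as $t\downarrow0$ and $u'\to u$. This limit is then the only point of $(Eg)^+_{x^*}(u)$. A mapping $G$ is *proto-differentiable* at $(x,y)$ if each pair in the graph of $G^+_{x,y}$ can be obtained as in (3.1) along every sequence $t_k\downarrow0$. One then writes $G'_{x,y}$ for $G^+_{x,y}$.

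**Corollary 4.2.** *Assume P.1, P.2′, P.3′ and A.1–2. Let $Eg$ be directionally differentiable in the Hadamard sense at $x^*$, and let $N$ be proto-differentiable at $(x^*,-Eg(x^*))$. Then (4.1) holds, with $\mathbf u$ the almost surely unique solution of*

$$0\in\mathbf c+(Eg)'(x^*;u)+N'_{x^*,-Eg(x^*)}(u).$$

**Proof.** It suffices to show that each $F(v)$ has at most one point. Let $u,\bar u\in F(v)$, and put

$$p=(Eg)'(x^*;u),\quad\bar p=(Eg)'(x^*;\bar u),\quad q=-v-p,\quad\bar q=-v-\bar p.$$

The pairs $(u,q)$ and $(\bar u,\bar q)$ lie in the graph of $N'_{x^*,-Eg(x^*)}$. Approximate them as in (3.1) along the same sequence $t_k$. Monotonicity of $N$ gives $(q-\bar q)\cdot(u-\bar u)\ge0$ in the limit. The points $x^*+t_ku_k$ and $x^*+t_k\bar u_k$ lie in $\operatorname{dom}N$, so A.1 gives $(p-\bar p)\cdot(u-\bar u)\ge\delta|u-\bar u|^2$. Adding the two inequalities yields $0\ge\delta|u-\bar u|^2$. □

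The following example is covered by Theorem 4.1, although the functional central limit theorem fails for it.

**Example 4.3.** Let $n=1$ and let $N$ be the normal cone mapping of $[0,\infty)$. Let $g(x,\xi)=(1+\alpha)x+\beta$, where $\xi=(\alpha,\beta)$, the variable $\alpha$ is symmetric stable of index $3/2$, and $\beta$ is standard normal. Then $Eg(x)=x$ and $x^*=0$, and our assumptions hold with $a=|1+\alpha|$.

The graph of $N$ is a closed cone, so $N^+_{0,0}=N$ and $F(v)=\{\max(0,-v)\}$. Hence $\sqrt\nu\,\mathbf x^\nu$ converges in distribution to $\max(0,-\mathbf c)$, with $\mathbf c$ standard normal. However, $\sqrt\nu\,E^\nu\alpha$ has the law of $\nu^{1/6}\alpha$, so $\sqrt\nu\,d^\nu(x)$ is not bounded in probability for any $x\ne0$.

**Remark 4.4.** The restriction to solutions in $D$ is part of the setting of [**8**], where the solution mapping acts on $\mathcal C(D:\mathbb R^n)$. It cannot be dropped. Take $n=1$, $N\equiv\{0\}$ and $g(x,\xi)=x+\xi x^2$, with $\xi$ standard normal. King's assumptions hold on every bounded neighborhood of $x^*=0$. Yet (1.1) has the second solution $-1/E^\nu\xi$, which diverges.

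**Remark 4.5.** The point $x^*$ is unique, by A.1 and the monotonicity of $N$. Its existence is automatic under A.1–2 when $Eg$ is continuous on $\mathbb R^n$, as it is when the Lipschitz assumption holds on every bounded set. To see this, apply Proposition 3.1 with $z=Eg$, any pair $y_0\in N(x_0)$, and any $r>|Eg(x_0)+y_0|/\delta$.

**Remark 4.6.** The bound (4.3) was obtained without any single-valuedness assumption. The use of the sets $C_m$ is adapted from the usual proof of the extended continuous mapping theorem; cf. [**13**; Theorem 18.11].

## Appendix

We have used the Borel–Cantelli lemma, Slutsky's lemma, and the strong law and central limit theorem for i.i.d. vectors in $\mathbb R^n$. The only other results used without proof are the following.

**Hoeffding's inequality** [**5**]. If $X_1,\dots,X_\nu$ are i.i.d. real random variables with mean $\mu$ and $|X_i|\le M$, where $M>0$, then for every $t>0$

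$$\Pr\Big\{\Big|\frac1\nu\sum_{i=1}^\nu X_i-\mu\Big|>t\Big\}\le2\exp\Big(-\frac{\nu t^2}{2M^2}\Big).$$

Proposition 2.1 uses this with $M=K|y|$ and $t=\eta|y|/\sqrt n$. The point $y=0$ needs no bound, since $d_1^\nu(0)=0$.

**Portmanteau theorem** [**13**; Lemma 2.2]. Random vectors $\mathbf y^\nu$ in $\mathbb R^n$ converge in distribution to $\mathbf y$ if and only if $\limsup_\nu\Pr\{\mathbf y^\nu\in A\}\le\Pr\{\mathbf y\in A\}$ for every closed set $A$.

**Minty's theorem** [**10**]. If $N:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximal monotone, then $(I+N)^{-1}$ is a single-valued $1$-Lipschitz function on all of $\mathbb R^n$.

**Brouwer's theorem.** A continuous map from $\mathbb R^n$ to itself with bounded range has a fixed point.

The last two enter only in Proposition 3.1.
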